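# Exact Regret Rates for Capacitated Continuous Assortment Optimization with Logit Choice Probabilities

Claude

*Autonomous unpublished manuscript*

*Abstract.* A seller repeatedly offers a subset of $[0,1]$ of volume at most $c<1$. Customers follow a continuous logit model with an unknown preference function. For Lipschitz preferences, Peeters, den Boer and Mandjes proved a regret upper bound of order $T^{2/3}(\log T)^{1/2}$, and a lower bound of order $T^{2/3}$ for $c\le 1/4$ and a particular revenue function. We determine the minimax regret up to constant factors for every capacity $c<1$, every Hölder smoothness $\beta>0$ and every margin exponent $\alpha$. It is of order $T^{(\beta+1-\alpha\beta)/(2\beta+1)}$ if $\alpha\beta\le1$, and of order $T^{k/(2k+1)}$ with $k=\lfloor 1/\alpha\rfloor$ if $\alpha\beta>1$. The case $\beta=1$, $\alpha=0$ closes the logarithmic gap. If $\beta>1$ and the optimal assortment is nondegenerate, the optimal order falls to $T^{1/(2\beta+1)}$. One policy attains all these rates, without logarithmic loss, knowing neither $\alpha$ nor whether the instance is nondegenerate.

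## 1. Introduction

### 1.1 Background and motivation

When a product has a continuously adjustable attribute, such as the term of a loan, choosing an assortment means choosing a subset of an interval. Peeters, den Boer and Mandjes (2022), henceforth PBM, proposed a logit model for this situation and studied the cost of learning demand from sales. Without a capacity constraint they found the optimal regret to be of order $\log T$.

With a capacity constraint, their Theorem 3 gives regret $O(T^{2/3}(\log T)^{1/2})$ for preference functions with a bounded derivative. Their Theorem 4 gives a lower bound of order $T^{2/3}$ for capacities up to $1/4$ and a specially chosen revenue function.

Besides the logarithmic gap, these results leave a larger question open. The lower bound perturbs an instance in which every assortment of full capacity is optimal. A seller may instead face smooth preferences, with few products that are borderline candidates for inclusion. We ask how expensive learning is in that case. The difficulty is that the seller learns only about products she offers, and every product she tests displaces another.

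### 1.2 Contributions

Let $\beta$ be the smoothness of the preference function. Suppose that the products within $\delta$ of the inclusion threshold have volume $O(\delta^\alpha)$. The choice $\alpha=0$ imposes nothing, and the possible range is $0\le\alpha\le\max\{1,1/\beta\}$. Define

$$
\theta(\alpha,\beta):=\begin{cases}\dfrac{\beta+1-\alpha\beta}{2\beta+1}&\text{if }\alpha\beta\le1,\\[2mm] \dfrac{k}{2k+1},\quad k=\lfloor1/\alpha\rfloor,&\text{if }\alpha\beta>1.\end{cases}\tag{1}
$$

∘ We give a policy with regret $O(T^{\theta(\alpha,\beta)})$ (Theorem 1). Under the assumptions of PBM this is $O(T^{2/3})$, with no logarithm. Under the same smoothness with $\alpha=1$, it is $O(T^{1/3})$.

∘ We prove a matching lower bound for all $\alpha$ and $\beta$, every $c\in(0,1)$ and every admissible revenue function (Theorem 2). For $\alpha>1/\beta$ the optimal exponent is therefore a step function of $\alpha$. For example, at $\beta=3$ it equals $(4-3\alpha)/7$ on $[0,\frac13]$, then $\frac25$ on $(\frac13,\frac12]$, and $\frac13$ on $(\frac12,1]$.

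∘ For $\beta>1$ we identify regular instances on which regret $O(T^{1/(2\beta+1)})$ is attainable. A single policy achieves this rate and all the rates in (1) (Theorem 3). The rate is locally optimal at every regular instance whose capacity has a positive shadow price and whose optimal assortment has at least two interior boundary points (Theorem 4).

### 1.3 Organization of the paper

Section 2 reviews earlier work and Section 3 states the model. Section 4 derives the rates in (1). Section 5 treats regular instances and adaptation, and Section 6 concludes. The main text explains the arguments, and the two appendices give the proofs.

## 2. Literature

The closest work is PBM, and we know of no published improvement of its capacitated bounds. We use its model and its level-set description of optimal assortments, which builds on Rusmevichientong et al. (2010). For $N$ discrete products, Agrawal et al. (2019) obtain regret of order $\sqrt{NT}$ up to logarithms. Lower bounds are due to Chen and Wang (2018) and, for arbitrary revenues, Peeters and den Boer (2022). The device of repeating an assortment until a no-purchase occurs comes from Agrawal et al.

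Our margin condition is modeled on that of Mammen and Tsybakov (1999). The first exponent in (1) is familiar from contextual bandits. Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) obtain it for $\beta\le1$. Hu et al. (2022) obtain it for $\beta\ge1$, up to logarithms, assuming geometrically regular decision regions. Those models have no capacity constraint, and Theorems 1 and 2 assume nothing about the shape of the optimal assortment.

Unknown thresholds and margin conditions also occur in the allocation problems of Boursier et al. (2021) and Gaucher (2020). The latter finds the rate $T^{1/3}$, up to logarithms, under Lipschitz-type and linear margin conditions. Grant et al. (2019) select intervals on which to observe a Poisson process and obtain Bayesian regret $\tilde O(T^{2/3})$.

Several of our tools are borrowed. Determinant-maximizing bases are the barycentric spanners of Awerbuch and Kleinberg (2008). Keeping one estimator per accuracy level follows Auer (2002), and we combine the levels by the intersection rule of Goldenshluger and Nemirovski (1997). Relaxing confidence at fine scales to avoid a logarithm follows Audibert and Bubeck (2009) and Perchet and Rigollet (2013). Gur et al. (2022) select a policy after a pilot phase. Our hypercube lower bound adapts that of Audibert and Tsybakov (2007), who also observe that smoothness limits the possible margin exponents.

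## 3. Model

Fix a capacity $c\in(0,1)$, and let $\mathcal S$ be the collection of Borel sets $S\subseteq[0,1]$ with $\operatorname{vol}(S)\le c$. A customer offered $S$ buys a product in $A\subseteq S$ with probability $\int_Av/(1+\int_Sv)$. With the remaining probability she buys nothing. The preference function $v$ is unknown. Product $x$ earns the known amount $w(x)$, so the expected revenue is

$$r(S,v):=\frac{\int_Svw}{1+\int_Sv}.$$

Write $\varrho_v:=\sup_{S\in\mathcal S}r(S,v)$. A policy $\pi$, possibly randomized, selects $S_t\in\mathcal S$ from past assortments and choices. Its regret is

$$\Delta_\pi(T,v):=\sum_{t=1}^T\mathbb E_\pi[\varrho_v-r(S_t,v)].$$

For $\beta>0$ put $m:=\lceil\beta\rceil-1$ and

$$\|f\|_\beta:=\max\Big\{\max_{0\le i\le m}\sup|f^{(i)}|,\ \sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^{\beta-m}}\Big\}.$$

**Assumption 1.** (i) The function $w:[0,1]\to[0,1]$ is strictly increasing and $\|w\|_\beta<\infty$. (ii) The function $v$ belongs to $\mathcal H:=\{v>0:\|v\|_\beta\le L\}$, where $\beta$ and $L\ge1$ are known.

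The setting of PBM satisfies this assumption with $\beta=1$. Note that $\|f\|_k\le\|f\|_\beta$ for integers $1\le k\le m$.

The letters $C$ and $\kappa$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $\alpha,\beta,L,w,c$.

## 4. Capacitated optimization under a margin condition

The proofs for this section are in Appendix A.

### 4.1 Full information optimal solution

For a Borel function $u:[0,1]\to[0,L]$, define the *shadow price* of capacity and the *gap function* by

$$\ell_u:=\min\{\ell\ge0:\operatorname{vol}\{u(w-\varrho_u)>\ell\}\le c\},\qquad g_u:=u(w-\varrho_u)-\ell_u.$$

Let $S_u$ consist of $\{g_u>0\}$ and, if $\ell_u>0$, the leftmost part of $\{g_u=0\}$ needed to reach volume $c$. Put

$$R_u(S):=\Big(1+\int_Su\Big)\big(\varrho_u-r(S,u)\big)=\varrho_u-\int_Su(w-\varrho_u).$$

When $u$ is used in place of $v$, the relevant error is

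$$e:=|u-v|\mathbf 1_{S_u}+(v-u)_+\mathbf 1_{S_v\setminus S_u}.\tag{2}$$

It does not count overestimation of products that are not offered.

**Lemma 1.** Let $u,v:[0,1]\to[0,L]$ be Borel.

(i) The assortment $S_u$ is optimal for $u$, and for all $S\in\mathcal S$,
$$R_u(S)=\int_{S\triangle S_u}|g_u|+\ell_u(c-\operatorname{vol}S).$$

(ii) We have $|\varrho_u-\varrho_v|\le\int_0^1e$.

(iii) Suppose that $S_v\subseteq\mathcal N$, that $|u-v|\le\delta$ on $\mathcal N$, and that $u=0$ outside $\mathcal N$. Then $\ell_u\le\ell_v+2L\delta$, and $g_u\ge g_v-4L\delta$ on $\mathcal N$. If $\mathcal N=[0,1]$, both bounds are two-sided.

The optimality in (i) is due to PBM. By (i), $|g_v(x)|$ measures the cost of a wrong decision about product $x$.

**Assumption 2.** For some $\alpha\ge0$ and $M\ge1$,
$$\operatorname{vol}\{|g_v|\le\delta\}\le M\delta^\alpha\qquad\text{for all }\delta>0.$$

Let $\mathcal V(\alpha,M)$ be the set of $v\in\mathcal H$ that satisfy Assumption 2. Thus $\mathcal V(0,1)=\mathcal H$. The steps in (1) arise because a smooth gap function can vanish only to integer orders below $\beta$.

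**Proposition 1.** Let $\alpha\beta>1$ and $k=\lfloor1/\alpha\rfloor$. If $k=0$, then $\mathcal V(\alpha,M)$ is empty. Otherwise $\mathcal V(\alpha,M)\subseteq\mathcal V(1/k,M')$ for some finite $M'$.

From now on we take $0\le\alpha\le\max\{1,1/\beta\}$.

### 4.2 A policy for incomplete information

The policy works in *epochs*. In epoch $\tau$ it offers one assortment $S^\tau$ until a customer buys nothing. Since an epoch contains at least one period, only the first $T$ epochs matter.

Let $\mathcal I_j$ be the partition of $[0,1]$ into dyadic *cells* of length $h_j:=2^{-j}$. Let $J$ be the largest integer with $2^{J(2\beta+1)}\le T$, and set

$$\varepsilon_j:=h_j^\beta,\qquad n_j:=J+2-j,\qquad K_j:=2^{(2\beta+1)n_j},\qquad V_j:=n_j^2\varepsilon_j^{-2}.$$

Then

$$Th_j\le K_j\varepsilon_j^{-2}\qquad(0\le j\le J+1).\tag{3}$$

Let $\mathcal P$ be the space of polynomials of degree at most $m$. Put $D:=m+1$ and $H:=9D^3L$.

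*The estimator of a cell.* Each cell $I\in\mathcal I_j$, $j\le J$, is partitioned into $\lceil2D^2K_j\rceil$ equal intervals, called pieces. A *test interval* is a union of consecutive pieces. The cell keeps an *unresolved set* $W$, initially $I$, and a list of measurements, initially empty.

The cell groups epochs into batches, during which $W$ stays fixed. A batch ends as soon as its exposure $E:=\sum_{\tau\in\text{batch}}\operatorname{vol}(S^\tau\cap W)$ is at least $V_j$. Hence $V_j\le E\le2V_j$. The batch defines the probability measure

$$\mu(A):=\frac1E\sum_{\tau\in\text{batch}}\operatorname{vol}(S^\tau\cap W\cap A).$$

For each test interval $Y$, the cell adds a pair $(\lambda,y)$ to its list. Here $\lambda$ is the functional $P\mapsto\int_YP\,d\mu$ on $\mathcal P$, and $y$ is the number of purchases in $W\cap Y$ during the batch, divided by $E$.

From the entire list, the cell then selects $D$ pairs $(\lambda_i,y_i)$ whose functionals have the largest absolute determinant. Ties are broken in a fixed order. Let $P_1,\dots,P_D\in\mathcal P$ be the basis dual to $\lambda_1,\dots,\lambda_D$. The cell sets

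$$\hat P_I:=\sum_iy_iP_i,\qquad W:=\Big\{x\in I:\sum_i|P_i(x)|>4D^3\Big\},$$

and starts a new batch. A product is thus resolved when its preference value can be stably interpolated, however irregular the offered sets have been.

---

**Optimistic Interpolation OI($\beta$)**

1. **Initialization.** Initialize all cells of levels $0,\dots,J$.
2. **Index.** For each $x$, start with the interval $[0,L]$. For $j=0,\dots,J$, intersect it with $[\hat P_I(x)-H\varepsilon_j,\hat P_I(x)+H\varepsilon_j]$, where $x\in I\in\mathcal I_j$. Stop, without intersecting, as soon as $x$ is unresolved in $I$ or the intersection would be empty. Let $U(x)$ be the right endpoint of the resulting interval.
3. **Assortment selection.** Offer $S_U$ for one epoch, update all cells, and return to 2.
4. **Termination.** Stop after $T$ periods.

---

### 4.3 Regret upper bound

**Theorem 1.** Let $\pi$ be OI($\beta$) if $\alpha\beta\le1$, and OI($\lfloor1/\alpha\rfloor$) otherwise. There is a $\overline C$ such that, for all $T\ge1$ and $v\in\mathcal V(\alpha,M)$,

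$$\Delta_\pi(T,v)\le\overline C\,T^{\theta(\alpha,\beta)}.$$

If $\alpha\beta\le1$, one can take $\overline C=CM$.

The proof has three ingredients. The first bounds the loss by an integral of pointwise errors, although the capacity and the logit denominator couple all products.

**Proposition 2.** Let $v\in\mathcal V(\alpha,M)$, let $u:[0,1]\to[0,L]$ be Borel, and let $e$ be as in (2). Then

$$R_v(S_u)\le\int_0^1\Phi(x,e(x))\,dx,\qquad \Phi(x,y):=2y\,\mathbf 1\{|g_v(x)|\le4y\}+CMy^{1+\alpha}.$$

The second limits how much unresolved product is ever offered. Its overhead depends on $n_j$ rather than on $\log T$, and is therefore bounded at the finest levels.

**Proposition 3.** For $I\in\mathcal I_j$ with $j\le J$, the selected determinant is always nonzero. Moreover:

(i) We have $\sum_{\tau\le T}\operatorname{vol}(S^\tau\cap W^\tau)\le Cn_j^3\varepsilon_j^{-2}$, where $W^\tau$ is the unresolved set in epoch $\tau$.

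(ii) With probability at least $1-C/K_j$, we have $|\hat P_I-v|\le H\varepsilon_j$ on $I\setminus W^\tau$ in every epoch $\tau\le T$.

The third ingredient counts the cells that contain borderline products. Assumption 2 bounds only the volume of these products, and they may be spread thinly over many cells.

**Proposition 4.** Let $\alpha\beta\le1$, $v\in\mathcal V(\alpha,M)$ and $A,K\ge1$. For $I\in\mathcal I_j$ put $q_I:=\operatorname{vol}\{x\in I:|g_v(x)|\le A\varepsilon_j\}/h_j$. Then, with $C$ depending also on $A$,

$$\sum_{I\in\mathcal I_j}\min\{1,Kq_I\}\le CM\,h_j^{\alpha\beta-1}(1+\log K).$$

Together these show that level $j$ costs at most $CMn_j^4h_j^{\alpha\beta-\beta-1}$. The sum over levels is of the order of its last term.

### 4.4 Regret lower bound

**Theorem 2.** Fix $c\in(0,1)$, $\beta>0$, $0\le\alpha\le\max\{1,1/\beta\}$, and any $w$ satisfying Assumption 1. There is a $\underline C>0$ such that, for all sufficiently large $L$, $M$ and $T$, every policy satisfies

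$$\sup_{v\in\mathcal V(\alpha,M)}\Delta_\pi(T,v)\ge\underline C\,T^{\theta(\alpha,\beta)}.$$

For $\alpha\beta\le1$, the proof hides independent signs in many small bumps that leave the optimal revenue and the shadow price unchanged.

For $\alpha\beta>1$, the gap function touches zero to order $k$ at a point far from the optimal assortment. Raising preferences there by a multiple of $s^k$ makes a niche of width $s$ profitable. Detecting the change takes about $s^{-2k-1}$ periods if only the niche is tested, while testing more products is costly. The choice $s=T^{-1/(2k+1)}$ gives regret of order $Ts^{k+1}=T^{k/(2k+1)}$.

**Remark 1.** The hard instances are uniformly bounded away from zero. For $(\alpha,\beta)=(0,1)$ and continuously differentiable $w$, they can be taken continuously differentiable. The minimax regret under the assumptions of PBM is therefore $\Theta(T^{2/3})$ for every $c<1$ and every $w$, provided the bounds defining their class are wide enough.

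## 5. Regular instances and unknown margin

For $\beta\le1$, the policy OI($\beta$) is already optimal for all $\alpha$. In this section $\beta>1$. The proofs are in Appendix B.

### 5.1 Regular optimal solutions

For $\eta\in(0,1]$, let $\mathcal R(\eta)$ be the set of $v\in\mathcal H$ such that

$$\max\{|g_v(x)|,|g_v'(x)|\}\ge\eta\ \text{ for all }x,\qquad\min\{|g_v(0)|,|g_v(1)|\}\ge\eta.$$

We call $v$ *regular* if it lies in some $\mathcal R(\eta)$. Equivalently, all zeros of $g_v$ are simple and lie in $(0,1)$. Every borderline product is then close to a substantial part of the optimal assortment, from which its preference value can be extrapolated.

### 5.2 A policy for incomplete information

A short pilot phase estimates the gap function and selects among the policies of Section 4 and a greedy tracking rule. Put

$$n:=\lceil T^{1/(6\beta+3)}/c\rceil,\qquad\delta_T:=\frac1{\log T},\qquad j_0:=\Big\lceil\frac{\log_2n}{2\beta+2}\Big\rceil.$$

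For $1\le k\le m$, let $a_k$ be the average of $1/k$ and $1/\min\{\beta,k+1\}$.

---

**Adaptive Policy AP($\beta$)**

1. **Pilot.** Divide $[0,1]$ into $n$ equal bins and offer each bin alone for $n^2$ epochs. On each bin, let $\hat u$ be $n$ times its mean number of purchases per epoch, clipped to $[0,L]$.
2. **Selection.** Let $\hat k$ be the smallest $k\in\{1,\dots,m\}$ with $\operatorname{vol}\{|g_{\hat u}|\le2\delta_T\}\le\delta_T^{a_k}$. If there is none, start OI($\beta$). If $\hat k=1$ and $\min\{|g_{\hat u}(0)|,|g_{\hat u}(1)|\}\ge2\delta_T$, go to 3. Otherwise start OI($\hat k$). OI uses fresh data and horizon parameter $T$.
3. **Tracking.** Put $u_{j_0}:=\hat u$. In stage $j=j_0,j_0+1,\dots$:
   - Offer $S_{u_j}$ for $N_j:=\lceil h_j^{-2\beta-1}\rceil$ epochs.
   - Divide each level-$j$ cell $I\subseteq S_{u_j}$ into $D$ equal parts. Let $Q_I\in\mathcal P$ have, on each part, integral equal to the mean number of purchases per epoch there during the stage.
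   - Let $\mathcal N_j$ be the set of products within distance $2h_j$ of these cells. On $\mathcal N_j$, let $u_{j+1}$ be $Q_I$ clipped to $[0,L]$, where $I$ is the nearest such cell, leftmost in case of a tie. Elsewhere put $u_{j+1}:=0$.
4. **Termination.** Stop after $T$ periods in total.

---

### 5.3 Regret upper bound

**Theorem 3.** Let $\pi$ be AP($\beta$). For all $\alpha,M,\eta$ there is a $\overline C$ such that, for all $T\ge2$,

$$\sup_{v\in\mathcal V(\alpha,M)}\Delta_\pi(T,v)\le\overline C\,T^{\theta(\alpha,\beta)},\qquad\sup_{v\in\mathcal R(\eta)}\Delta_\pi(T,v)\le\overline C\,T^{1/(2\beta+1)}.$$

Passing the pilot test for $k$ certifies margin exponent $1/k$ with a polylogarithmic constant. If this exponent is better than that of the class, the polynomial gain absorbs the logarithms. Otherwise the constant of the class itself applies.

### 5.4 Regret lower bound

**Theorem 4.** Let $v_0$ be regular, with $\ell_{v_0}>0$, and suppose that $g_{v_0}$ has at least two zeros. For every $\omega>0$ there is a $\underline C>0$ such that, for all sufficiently large $T$ and all policies,

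$$\sup_{v>0:\ \|v-v_0\|_\beta\le\omega}\Delta_\pi(T,v)\ge\underline C\,T^{1/(2\beta+1)}.$$

Two zeros are needed because a binding capacity determines the position of a single boundary point. Such instances exist for every $c$ and $w$. The second bound of Theorem 3 is therefore minimax optimal for large $L$ and small $\eta$.

## 6. Discussion

The order $T^{2/3}$ is exact for capacitated learning with Lipschitz preferences. Smoothness and a margin condition reduce it as described by (1). For $\beta\ge1$, a margin condition alone never reduces it below $T^{1/3}$, whereas on regular instances the exponent tends to zero as $\beta$ grows.

Some questions remain. Our policies use $\beta$ and $L$, and we have not optimized their constants or tracked the dependence on $c$. The lower bound for $\alpha\beta>1$ places the niche at an endpoint, and we have not determined the rates for all margin classes that exclude this. Proposition 4 is one-dimensional, so products with several attributes need a further argument.

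## Appendix A: Mathematical proofs of Section 4

Since $\varrho_v\le1$ and $\ell_v\le L$, there is a constant $B\ge1$ with $\|g_v\|_\beta\le B$ for all $v\in\mathcal H$. Put $p:=1/(\beta-m)$.

### A.1. Proofs of the results in Section 4.1

**Proof of Lemma 1.** (i) The minimum defining $\ell_u$ exists by right-continuity. If $\ell_u>0$, minimality gives $\operatorname{vol}\{g_u\ge0\}\ge c$, so $S_u$ is well defined. Since $\ell_u\operatorname{vol}(S_u)=\ell_uc$,

$$R_u(S)-R_u(S_u)=\int_{S\triangle S_u}|g_u|+\ell_u(c-\operatorname{vol}S)\ge0.$$

As $\inf_SR_u(S)=0$, we get $R_u(S_u)=0$. Note also that $u>0$ and $w>\varrho_u$ on $S_u$.

(ii) If $\varrho_u\ge\varrho_v$, then

$$\varrho_u=\int_{S_u}u(w-\varrho_u)\le\int_{S_u}u(w-\varrho_v)\le\varrho_v+\int_{S_u}|u-v|.$$

If $\varrho_u\le\varrho_v$, then

$$\varrho_u\ge\int_{S_v}u(w-\varrho_u)\ge\int_{S_v}u(w-\varrho_v)\ge\varrho_v-\int_{S_v}(v-u)_+.$$

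(iii) Both $S_u$ and $S_v$ lie in $\mathcal N$, so (ii) gives $|\varrho_u-\varrho_v|\le\delta$. By the identity

$$u(w-\varrho_u)-v(w-\varrho_v)=(u-v)(w-\varrho_v)+u(\varrho_v-\varrho_u),\tag{4}$$

the two terms on the left differ by at most $2L\delta$ on $\mathcal N$. Hence $\{u(w-\varrho_u)>\ell_v+2L\delta\}\subseteq\{g_v>0\}$, which has volume at most $c$. Both bounds follow. If $\mathcal N=[0,1]$, we may exchange $u$ and $v$. ∎

Part (i) of the next lemma is a standard type of sublevel set estimate; see Carbery et al. (1999).

**Lemma 2.** Let $\|f\|_\beta\le F$ with $F\ge1$, and let $0\le k\le m$ be an integer.

(i) Suppose that $k\ge1$ and $\max_{0\le i\le k}|f^{(i)}(x)|\ge\eta>0$ for all $x$. Then $\{|f|\le\delta\}$ is covered by at most $C(F/\eta)^p$ intervals of length at most $C(\delta/\eta)^{1/k}$. Here $C$ depends only on $\beta$.

(ii) Suppose that $0<\delta\le1$ and $\max_{0\le i\le k}|f^{(i)}(x)|<\delta/6$ for some $x$. Then $\operatorname{vol}\{|f|\le\delta\}\ge(\delta/(2F))^{1/s}$, where $s=\min\{\beta,k+1\}$.

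*Proof.* (i) The claim is trivial for $\delta\ge\eta/2$, so let $\delta<\eta/2$. Divide $[0,1]$ into $\lceil(2F/\eta)^p\rceil$ equal intervals. On each of them, $|f^{(i)}|\ge\eta/2$ throughout for some $i\le k$. If $i=0$, the interval misses the sublevel set.

If $i\ge1$, Rolle's theorem shows that $f$ takes each of the values $\pm\delta$ at most $i$ times there. The sublevel set thus has at most $2i+1$ components in the interval. On a component of length $d$, the $i$th finite difference with step $d/i$ gives $(\eta/2)(d/i)^i\le2^i\delta$. Hence $d\le2k(2\delta/\eta)^{1/k}$.

(ii) Taylor's formula gives $|f(y)|\le\delta/2+F|y-x|^s$ for all $y\in[0,1]$. ∎

We record two consequences. First, for $v\in\mathcal H$, $1\le k\le m$ and $\eta\le1$,

$$\min_x\max_{0\le i\le k}|g_v^{(i)}(x)|\ge\eta\quad\Longrightarrow\quad v\in\mathcal V(1/k,C\eta^{-p-1}).\tag{5}$$

Second, let $P\in\mathcal P$ have supremum norm one on $[0,1]$. Then $\|P\|_\beta\le C$ by equivalence of norms, and $\max_i|P^{(i)}(x)|\ge1/3$ for all $x$ by Taylor's formula. Lemma 2(i) and rescaling give the Remez-type inequality

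$$\sup_I|P|\le C\delta\Big(\frac{\operatorname{vol}I}{\operatorname{vol}\{x\in I:|P(x)|\le\delta\}}\Big)^m\tag{6}$$

for every $P\in\mathcal P$ and interval $I$, whenever the denominator is positive. For $m=0$ it is immediate.

**Proof of Proposition 1.** We have $k\le m$ and $s:=\min\{\beta,k+1\}>1/\alpha$. Choose $\delta\le1$ with $M\delta^\alpha<(\delta/(2B))^{1/s}$. By Lemma 2(ii), every $v\in\mathcal V(\alpha,M)$ satisfies $\max_{i\le k}|g_v^{(i)}|\ge\delta/6$ everywhere. For $k\ge1$, apply (5).

For $k=0$, the function $g_v$ has constant sign. A positive sign contradicts $c<1$. A negative sign makes $S_v$ empty, which contradicts $\varrho_v>0$. ∎

### A.2. Proofs of the results in Section 4.3

Given $S^\tau$, epoch $\tau$ has expected length $1+\int_{S^\tau}v$. Continuing a policy until it has completed $T$ epochs can only increase its regret. Therefore

$$\Delta_\pi(T,v)\le\mathbb E\sum_{\tau=1}^TR_v(S^\tau).\tag{7}$$

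**Lemma 3.** Let the sets $A_\tau\subseteq S^\tau$ be determined before epoch $\tau$, with $\sum_{\tau\le T}\operatorname{vol}(A_\tau)\le V$ for a constant $V$. Let $Z_\tau$ count the purchases in $A_\tau$ during epoch $\tau$. For $0<\delta\le1$,

$$\mathbb P\Big(\Big|\sum_{\tau\le T}\Big(Z_\tau-\int_{A_\tau}v\Big)\Big|\ge\delta V\Big)\le2\exp\Big(-\frac{\delta^2V}{20L^2}\Big).$$

*Proof.* Condition on the past and ignore purchases outside $A_\tau$. Then $Z_\tau$ is geometric on $\{0,1,\dots\}$ with mean $a=\int_{A_\tau}v\le L\operatorname{vol}(A_\tau)$. For $|\xi|\le1/(4L)$,

$$\log\mathbb E\exp(\xi Z_\tau)=-\log\big(1-a(\exp\xi-1)\big)\le a\xi+5L^2\xi^2\operatorname{vol}(A_\tau).$$

Here we used $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. Apply Markov's inequality to the resulting exponential supermartingale, with $\xi=\pm\delta/(10L^2)$. ∎

**Proof of Proposition 2.** Write $R=R_v(S_u)$, $G=S_u\triangle S_v$ and $\bar e=\int_0^1e$. The sum $R+R_u(S_v)$ is the integral of (4) over $S_u\setminus S_v$ minus its integral over $S_v\setminus S_u$. We have $R_u(S_v)\ge0$, and $0<w-\varrho_v\le1$ on $S_v$. Lemma 1(ii) therefore gives $R\le\int_G(e+L\bar e)$.

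Lemma 1(i) gives $R\ge\int_G|g_v|$. Subtracting this from twice the upper bound yields

$$R\le\int_0^1\big(2e-\tfrac12|g_v|\big)_++\int_0^1\big(2L\bar e-\tfrac12|g_v|\big)_+\le\int_0^12e\,\mathbf 1\{|g_v|\le4e\}+CM\bar e^{1+\alpha}.$$

Jensen's inequality gives $\bar e^{1+\alpha}\le\int_0^1e^{1+\alpha}$. ∎

**Proof of Proposition 3.** By (3), every batch measure $\mu$ has density at most $T/V_j\le K_j/h_j$. Each piece thus has mass at most $1/(2D^2)$.

▷ *Step 1: large polynomials are detected.* For $P\in\mathcal P$ and $a>0$,

$$\mu\{|P|>a\}\ge\frac1D\quad\Longrightarrow\quad\max_Y\Big|\int_YP\,d\mu\Big|\ge\frac a{2D^2}.\tag{8}$$

To see this, delete the at most $m$ pieces that contain a root of $P$. Their mass is at most $1/(2D)$. What remains consists of at most $D$ test intervals, on each of which $P$ has constant sign. The integral of $|P|$ over their union is at least $a/(2D)$.

▷ *Step 2: the first determinant.* Suppose $|\lambda(P)|\le1$ for every functional of the first batch. By (8), $\mu\{|P|>3D^2\}<1/D$. Hence $\mu\{|P|\le3D^2\}\ge1/2$; for $D=1$ this holds because $P$ is constant. The density bound shows that this set has volume at least $h_j/(2K_j)$ in $I$. By (6),

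$$\sup_I|P|\le CK_j^m.\tag{9}$$

In particular, no nonzero polynomial is annihilated by all these functionals. The maximal determinant is therefore nonzero.

Replacing $\lambda_i$ by a functional $\lambda$ multiplies the determinant by $\lambda(P_i)$. Maximality thus implies that each $P_i$ satisfies (9).

Compute determinants in the monomial basis of $I$ rescaled to $[0,1]$. The inverse of the selected matrix consists of the coefficients of the $P_i$, which are at most $CK_j^m$ in absolute value. The absolute determinant is hence at least $(CK_j^m)^{-D}$. It never exceeds $D!$, since all entries lie in $[-1,1]$.

▷ *Step 3: the number of batches.* The measure of any later batch is concentrated on $\{\sum_i|P_i|>4D^3\}$. So $\mu\{|P_i|>4D^2\}\ge1/D$ for some $i$. By (8), the batch supplies a functional with $|\lambda(P_i)|\ge2$, and the maximal determinant at least doubles. There are thus at most $C\log(2K_j)\le Cn_j$ batches, including an unfinished one. Each has exposure at most $2V_j$, which proves (i).

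▷ *Step 4: accuracy.* Fix a batch number and a test interval $Y$. Apply Lemma 3 with $A_\tau=S^\tau\cap W^\tau\cap Y$ during that batch and $A_\tau=\emptyset$ otherwise, taking $V=2V_j$ and $\delta=\varepsilon_j/2$. The probability that the batch is completed with $|y-\int_Yv\,d\mu|>\varepsilon_j$ is at most $2\exp(-\kappa n_j^2)$. A union bound gives total failure probability at most

$$Cn_jK_j^2\exp(-\kappa n_j^2)\le C/K_j.$$

Suppose there is no failure, and let $P^*\in\mathcal P$ be a Taylor polynomial with $|v-P^*|\le L\varepsilon_j$ on $I$. Then $|y_i-\lambda_i(P^*)|\le2L\varepsilon_j$ and $P^*=\sum_i\lambda_i(P^*)P_i$. At resolved points,

$$|\hat P_I-v|\le(8D^3L+L)\varepsilon_j\le H\varepsilon_j.\qquad∎$$

**Proof of Proposition 4.** Put $A':=A+B+3$. Call a level-$l$ cell *flat* if $|g_v|\le A'\varepsilon_l$ throughout it. The cell $[0,1]$ is flat. By Assumption 2 and $\alpha\beta\le1$, the number of flat cells at any level $l\le j$ is at most

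$$M(A'\varepsilon_l)^\alpha/h_l\le CMh_j^{\alpha\beta-1}.\tag{10}$$

This bounds the contribution of the flat cells of level $j$. If $m=0$, every cell with $q_I>0$ is flat, and we are done.

Let $m\ge1$. Every non-flat cell of level $j$ lies in a non-flat cell $Q$, of some level $l\le j$, whose parent is flat. Let $x_Q$ be the left endpoint of $Q$ and put $f(y):=g_v(x_Q+h_ly)/\varepsilon_l$ on $[0,1]$. Then $A'<\sup|f|\le2^\beta A'$, and $f^{(m)}$ has Hölder constant at most $B$.

The degree-$m$ Taylor polynomial of $f$ at any point $y$ is within $B$ of $f$. Its supremum norm therefore lies between $3$ and $2^\beta A'+B$. It follows that $\max_{i\le m}|f^{(i)}(y)|\ge1$ for all $y$, and that $\|f\|_\beta\le C$.

By Lemma 2(i), the set $\{x\in Q:|g_v(x)|\le A\varepsilon_j\}$ is covered by at most $C$ intervals of length at most

$$Ch_l2^{-(j-l)\beta/m}=Ch_j2^{-(j-l)\gamma},\qquad\gamma:=\beta/m-1>0.$$

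These intervals meet at most $C$ cells of level $j$. The cells inside $Q$ thus contribute at most $C\min\{1,K2^{-(j-l)\gamma}\}$. At each level, the number of such $Q$ is at most twice the bound in (10). Summing over $l$ proves the claim. ∎

**Proof of Theorem 1.** First let $\alpha\beta\le1$. Call a cell *bad* if the event in Proposition 3(ii) fails. Fix an epoch $\tau$ and a product $x$. Let $U$ be the index in that epoch, and let $e_\tau$ be the error (2) for $u=U$.

Let $j$ be the first level at which the cell of $x$ is bad or $x$ is unresolved. Put $j=J+1$ if there is no such level. After the levels below $j$ have been processed, the current interval contains $v(x)$. Its length is at most $H'\varepsilon_j$, where $H':=2^{\beta+1}H$. It also contains $U(x)$, so $e_\tau(x)\le H'\varepsilon_j$. If $x$ is unresolved at level $j$, then $U(x)\ge v(x)$, and so $e_\tau(x)=0$ unless $x\in S^\tau$.

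For $j\le J$, let $F_{\tau,j}$ be the union of the bad cells of level $j$ and the points of $S^\tau$ unresolved at level $j$. Put $F_{\tau,J+1}:=[0,1]$. Since $\Phi(x,\cdot)$ is nondecreasing and vanishes at zero,

$$\Phi(x,e_\tau(x))\le\sum_{j=0}^{J+1}\mathbf 1_{F_{\tau,j}}(x)\,\Phi(x,H'\varepsilon_j).$$

Proposition 3 and (3) give, for every $I\in\mathcal I_j$,

$$\mathbb E\sum_{\tau\le T}\operatorname{vol}(F_{\tau,j}\cap I)\le Cn_j^3\varepsilon_j^{-2}.$$

For $j=J+1$ this follows from (3) alone, because $K_{J+1}$ is a constant. With $q_I$ defined for $A=4H'$, (3) also gives

$$T\operatorname{vol}(I\cap\{|g_v|\le4H'\varepsilon_j\})\le K_jq_I\varepsilon_j^{-2}.$$

Combining these bounds with (7) and Propositions 2 and 4, we obtain

$$
\begin{aligned}
\Delta_\pi(T,v)&\le C\sum_{j=0}^{J+1}n_j^3\Big(\varepsilon_j^{-1}\sum_{I\in\mathcal I_j}\min\{1,K_jq_I\}+M\varepsilon_j^{\alpha-1}h_j^{-1}\Big)\\
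&\le CM\sum_{j=0}^{J+1}(J+2-j)^4\,2^{j(\beta+1-\alpha\beta)}\\
&\le CM\,2^{J(\beta+1-\alpha\beta)}\le CM\,T^{\theta(\alpha,\beta)}.
\end{aligned}
$$

Now let $\alpha\beta>1$ and $k=\lfloor1/\alpha\rfloor$. By Proposition 1, $v$ satisfies Assumption 2 with parameters $1/k$ and $M'$. Also $\|v\|_k\le L$ and $\|w\|_k<\infty$. The case just proved, with $(\alpha,\beta)$ replaced by $(1/k,k)$, bounds the regret of OI($k$) by $CM'T^{k/(2k+1)}$. ∎

### A.3. Proofs of the results in Section 4.4

In this subsection $S_t$ is the assortment in period $t$, and constants do not depend on $L$ or $M$. Let $\mathbb P_v$ be the law of the history over $T$ periods. For positive $v,\tilde v$, the Kullback–Leibler divergence of a single choice from $S$ is

$$\frac{\int_Sv\log(v/\tilde v)}{1+\int_Sv}+\log\frac{1+\int_S\tilde v}{1+\int_Sv}\le\int_S\frac{(v-\tilde v)^2}{\tilde v},$$

by $\log y\le y-1$. The chain rule gives

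$$\mathrm{KL}:=\mathrm{KL}(\mathbb P_v\|\mathbb P_{\tilde v})\le\mathbb E_v\sum_{t\le T}\int_{S_t}\frac{(v-\tilde v)^2}{\tilde v}.\tag{11}$$

The inequality of Bretagnolle and Huber (1979) states that, for every event $G$,

$$\mathbb P_v(G)+\mathbb P_{\tilde v}(G^c)\ge\tfrac12\exp(-\mathrm{KL}).\tag{12}$$

In particular, whenever $g_v(x)g_{\tilde v}(x)<0$,

$$\mathbb P_v(x\in S_t\triangle S_v)+\mathbb P_{\tilde v}(x\in S_t\triangle S_{\tilde v})\ge\tfrac12\exp(-\mathrm{KL}).\tag{13}$$

Lemma 1(i) gives

$$\Delta_\pi(T,v)\ge\frac1{1+\sup v}\sum_{t\le T}\int_0^1|g_v(x)|\,\mathbb P_v(x\in S_t\triangle S_v)\,dx.\tag{14}$$

The next lemma constructs instances with a prescribed gap function. Put

$$x_0:=(1-c)/4,\qquad\tilde w(x):=w(x)+(x_0-x)_+^{m+2},\qquad w_0:=\min\tilde w>0,\qquad\ell:=w_0/4.$$

**Lemma 4.** Let $\|f\|_\beta<\infty$, $|f|\le1/2$, $f<0$ on $[0,x_0]$, and $\operatorname{vol}\{f>0\}=c$. Define

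$$\varrho:=\ell\Big(c+\int_0^1f_+\Big),\qquad v_f:=\frac{\ell(1+f)}{\tilde w-\varrho}.$$

Then $\ell/4\le v_f\le3/4$ and $\|v_f\|_\beta\le C(1+\|f\|_\beta)$. The optimal revenue is $\varrho$ and the shadow price is $\ell$. The gap function equals $\ell f$ on $[x_0,1]$ and is at most $\ell f$ on $[0,x_0]$.

*Proof.* The bounds follow from $\varrho\le w_0/2$ and $w_0\le\tilde w\le2$. The function $v_f(w-\varrho)-\ell$ equals $\ell f$ on $[x_0,1]$ and is at most $\ell f<0$ elsewhere. Hence

$$\max_{S\in\mathcal S}\int_Sv_f(w-\varrho)=\ell c+\ell\int_0^1f_+=\varrho,$$

which means that $\varrho_{v_f}=\varrho$. The set $\{v_f(w-\varrho)>\ell\}$ has volume $c$. By continuity and the intermediate value theorem, any lower threshold gives a larger volume. Thus $\ell_{v_f}=\ell$. ∎

**Proof of Theorem 2.**

▷ *Case 1: $\alpha\beta\le1$.* Put $h:=T^{-1/(2\beta+1)}$, $\gamma:=\min\{c,1-c\}/2$ and $N:=\lceil\gamma h^{\alpha\beta-1}\rceil$. Let $[a,b]$ be the interval of length $Nh$ centered at $1-c$. We have $Nh\le2h^{\alpha\beta}$, and $x_0<a<b<1$ for large $T$.

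Define $\psi_0(y):=y_+^\beta(\frac12-y)_+^\beta$ and $\psi(y):=\psi_0(y)-\psi_0(y-\frac12)$. For $\sigma\in\{-1,1\}^N$, put

$$f_\sigma(x):=\frac12\Big[(x-b)_+^\beta-(a-x)_+^\beta+h^\beta\sum_{i=1}^N\sigma_i\,\psi\Big(\frac{x-a}h-i+1\Big)\Big].$$

The supports of the terms have disjoint interiors, and their derivatives up to order $m$ vanish at the junctions. Thus $\|f_\sigma\|_\beta\le C$. Each bump is positive on half of its block, so $\operatorname{vol}\{f_\sigma>0\}=c$ and Lemma 4 applies. For $\delta\le1$,

$$\operatorname{vol}\{|f_\sigma|\le\delta\}\le C\delta^{1/\beta}+Nh\min\{1,C\delta^{1/\beta}/h\}\le C\delta^\alpha,$$

where we used $\min\{1,y\}\le y^{\alpha\beta}$. Hence all $v_{f_\sigma}$ belong to $\mathcal V(\alpha,M)$ once $L$ and $M$ exceed fixed constants.

The integral of $(f_\sigma)_+$, and hence $\varrho$, does not depend on $\sigma$. Flipping $\sigma_i$ therefore changes $v_{f_\sigma}$ only on block $i$, and by at most $Ch^\beta$. By (11), the divergence is at most $CTh^{2\beta+1}=C$.

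The flip negates the gap function on block $i$, where its absolute value has integral at least $\kappa h^{\beta+1}$. Average (14) over $\sigma$ and apply (13) to each pair that differs in one coordinate. The average regret is at least

$$\kappa TNh^{\beta+1}\ge\kappa\gamma\,T^{\theta(\alpha,\beta)}.$$

For $(\alpha,\beta)=(0,1)$ no margin estimate is needed. We may then raise the exponents of the truncated powers to $2$, keeping the amplitude $h$. This gives the instances of Remark 1.

▷ *Case 2: $\alpha\beta>1$.* Here $1\le k=\lfloor1/\alpha\rfloor\le m$. Put $a:=(1-c)/2$ and $b:=a+c$. Let $z:=a$ for odd $k$ and $z:=(a+b)/2$ for even $k$. Define

$$f(x):=\tfrac12(x-z)^k(b-x)(1-x)^k\cdot\begin{cases}1&\text{if $k$ is odd},\\x-a&\text{if $k$ is even}.\end{cases}$$

Lemma 4 gives an instance $v_0:=v_f$ with optimal assortment $[a,b]$, up to a null set. Write $\varrho_0$ for its optimal revenue.

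Let $Y:=[(1+b)/2,1]$. Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes outside $Y$ and equals one near $1$. Put

$$s:=T^{-1/(2k+1)},\qquad\varepsilon:=\Gamma s^k,\qquad v_1:=v_0+\varepsilon\chi,$$

where the constant $\Gamma$ is chosen below. For large $T$ we have $v_1\le1$.

*Membership in the class.* All zeros of $g_{v_0}$ have multiplicity at most $k$. By compactness, $\max_{i\le k}|g_{v_0}^{(i)}|$ is bounded away from zero. Lemma 1 and (4) give $\|g_{v_1}-g_{v_0}\|_\beta\le C\varepsilon$, so the same holds for $v_1$ when $T$ is large. By (5), both instances lie in $\mathcal V(1/k,M)\subseteq\mathcal V(\alpha,M)$ once $L$ and $M$ exceed fixed constants.

*Loss under $v_1$.* For every $S\in\mathcal S$,

$$\Big(1+\int_Sv_1\Big)\big(r(S,v_1)-\varrho_0\big)=-R_{v_0}(S)+\varepsilon\int_S\chi(w-\varrho_0).\tag{15}$$

The set $S':=([a,b]\setminus[z,z+s])\cup[1-s,1]$ has volume $c$. By Lemma 1(i), $R_{v_0}(S')\le Cs^{k+1}$. Since $w-\varrho_0\ge w_0/2$ on $Y$, we can fix $\Gamma$ so large that (15) gives $r(S',v_1)\ge\varrho_0+s^{k+1}$.

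For arbitrary $S$, (15) gives $r(S,v_1)\le\varrho_0+\varepsilon\operatorname{vol}(S\cap Y)$. With $Z:=T^{-1}\sum_t\operatorname{vol}(S_t\cap Y)$, it follows that

$$\sum_t\big(\varrho_{v_1}-r(S_t,v_1)\big)\ge Ts^k(s-\Gamma Z)_+.\tag{16}$$

*Loss under $v_0$.* On $Y$ we have $g_{v_0}(x)\le-\kappa(1-x)^k$. Lemma 1(i) shows that offering $S$ loses at least $\kappa\operatorname{vol}(S\cap Y)^{k+1}$. By convexity,

$$\sum_t\big(\varrho_0-r(S_t,v_0)\big)\ge\kappa TZ^{k+1}.\tag{17}$$

*Conclusion.* If $\mathbb E_{v_0}Z\ge s$, then (17) and Jensen's inequality give $\Delta_\pi(T,v_0)\ge\kappa Ts^{k+1}$. Otherwise (11) gives

$$\mathrm{KL}(\mathbb P_{v_0}\|\mathbb P_{v_1})\le C\varepsilon^2Ts=C\Gamma^2.$$

Apply (12) to $G=\{Z\ge s/(2\Gamma)\}$. By (16) and (17), the two regrets then sum to at least $\kappa Ts^{k+1}$. In both cases the claim follows, because $Ts^{k+1}=T^{k/(2k+1)}$. ∎

## Appendix B: Mathematical proofs of Section 5

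### B.1. Proofs of the results in Section 5.3

**Proof of Theorem 3.** Regret is at most $T$, so we may assume that $T$ exceeds a threshold that is uniform over the class considered. Write $g=g_v$ and $\delta=\delta_T$.

▷ *Step 1: the pilot.* Its $n^3$ epochs cost at most $CT^{1/(2\beta+1)}$. Apply Lemma 3 to each bin, with $V=n$ and deviation parameter $n^{-1/4}$. Since $v$ is $L$-Lipschitz, we get $\sup|\hat u-v|\le Cn^{-1/4}$, except with probability at most $2n\exp(-\kappa\sqrt n)\le1/T$.

The exceptional event costs at most one unit of regret. From now on, condition on a pilot outcome outside it. By Lemma 1(iii),

$$\sup|g_{\hat u}-g|\le Cn^{-1/4}\le\delta.\tag{18}$$

If the test for $k$ is passed, then $\operatorname{vol}\{|g|\le\delta\}\le\delta^{a_k}$. Since $a_k>1/\min\{\beta,k+1\}$, Lemma 2(ii) shows that $\max_{i\le k}|g^{(i)}|\ge\delta/6$ everywhere. By (5),

$$v\in\mathcal V\big(1/k,\,C(\log T)^{p+1}\big).\tag{19}$$

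If tracking is selected, the endpoint test further gives $v\in\mathcal R(\eta')$ with $\eta':=\delta/6$.

Conversely, let $v\in\mathcal V(1/k,M')$ for a fixed $M'$. Then the test for $k$ is passed, because $M'(3\delta)^{1/k}\le\delta^{a_k}$ for large $T$.

▷ *Step 2: tracking.* We show that if $v\in\mathcal R(\eta')\cap\mathcal V(1,M_1)$, tracking costs at most $CM_1T^{1/(2\beta+1)}$. For large $T$ we have $6Bh_j\le\eta'$ for all $j\ge j_0$.

*Coverage.* Every $x$ with $g(x)\ge0$ is within $2h_j$ of a level-$j$ cell on which $g\ge\eta'h_j$. If $g(x)\ge\eta'/2$, the cell containing $x$ has this property.

Otherwise $|g|<\eta'$ within distance $3h_j$ of $x$. That neighborhood avoids $0$ and $1$, and on it $g'$ has constant sign with $|g'|\ge\eta'$. In the direction in which $g$ increases, the points at distances between $h_j$ and $3h_j$ from $x$ contain a suitable cell.

Let $G_j$ be the event that $S_{u_i}\supseteq\{g\ge\eta'h_i\}$ for all $j_0\le i\le j$. On $G_j$ we thus have $S_v\subseteq\mathcal N_j$. The event $G_{j_0}$ holds by (18), since $n^{-1/4}=o(\eta'h_{j_0})$.

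*Estimation.* Condition on the history before stage $j$ and suppose that $G_j$ holds. A polynomial in $\mathcal P$ with zero integral on each of $D$ disjoint intervals has $D$ roots, and so vanishes. Hence each $Q_I$ is well defined.

Let $\zeta_I$ be the largest absolute deviation of the $D$ mean counts in $I$ from their expectations, divided by $h_j$. Compare $Q_I$ with a Taylor polynomial of $v$ and use equivalence of norms on $\mathcal P$. At points of $\mathcal N_j$ assigned to $I$, this gives

$$|u_{j+1}-v|\le C\big(\varepsilon_j+\min\{\zeta_I,1\}\big),\tag{20}$$

where the minimum is justified by clipping. Lemma 3 with $V=N_jh_j\ge\varepsilon_j^{-2}$ gives

$$\mathbb P(\zeta_I\ge y)\le2D\exp(-\kappa y^2/\varepsilon_j^2)\qquad(0<y\le1).\tag{21}$$

*Persistence.* Suppose that all $\zeta_I\le h_j^{(1+\beta)/2}$. Then (20) and Lemma 1(iii) give $g_{u_{j+1}}\ge g-Ch_j^{(1+\beta)/2}$ on $\mathcal N_j$. For large $T$ the subtracted term is less than $\eta'h_{j+1}$, so $G_{j+1}$ holds. The probability that some $G_j$ fails is therefore at most

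$$\sum_{j\ge j_0}Ch_j^{-1}\exp(-\kappa h_j^{1-\beta})\le1/T,$$

because $h_{j_0}$ decreases polynomially in $T$. Failures contribute at most $C$ to (7).

*Regret.* On $G_j$, the error (2) of $u_{j+1}$ satisfies $e\le|u_{j+1}-v|\mathbf 1_{\mathcal N_j}$. By (20) and (21), its conditional third moment at each $x$ is at most $C\varepsilon_j^3$. Hence

$$\mathbb E\big[e(x)\mathbf 1\{|g(x)|\le4e(x)\}\big]\le C\min\{\varepsilon_j,\varepsilon_j^3/g(x)^2\}.$$

Splitting according to the dyadic size of $|g|/\varepsilon_j$ shows that the right-hand side has integral at most $CM_1\varepsilon_j^2$. By Proposition 2 with $\alpha=1$, stage $j+1$ costs at most

$$CM_1N_{j+1}\varepsilon_j^2\le CM_1/h_j.$$

This stage starts within $T$ epochs only if $N_j\le T$, in which case $1/h_j\le T^{1/(2\beta+1)}$. Stage $j_0$ costs at most $CN_{j_0}\le Cn$. Summing over the stages proves the claim.

▷ *Step 3: the two bounds.* Let $v\in\mathcal R(\eta)$. By (5), $v\in\mathcal V(1,C\eta^{-p-1})$. By Step 1 and (18), tracking is selected for large $T$. Step 2 then gives the second bound of the theorem.

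Now let $v\in\mathcal V(\alpha,M)$ and $\theta=\theta(\alpha,\beta)$. Since $\beta>1$, we have $\theta\ge1/3>1/(2\beta+1)$. The pilot thus costs $O(T^\theta)$. By (19) and Step 2, so does tracking if it is selected. By (19) and Theorem 1 with smoothness $\hat k$, so does OI($\hat k$) whenever $\hat k/(2\hat k+1)<\theta$.

If $\alpha\beta\le1$, then $\theta\ge\beta/(2\beta+1)>m/(2m+1)$. The only remaining possibility is OI($\beta$), to which Theorem 1 applies with the constant $M$.

If $\alpha\beta>1$, then $v\in\mathcal V(1/k,M')$ with $k=\lfloor1/\alpha\rfloor$, by Proposition 1. The test for $k$ is passed, so $\hat k\le k$. The only remaining possibility is OI($k$), to which Theorem 1 again applies. ∎

### B.2. Proofs of the results in Section 5.4

**Proof of Theorem 4.** Constants may now depend on $v_0$ and $\omega$. Let $z_1\ne z_2$ be zeros of $g_0:=g_{v_0}$, and put

$$a:=w(z_1)-\varrho_{v_0}=\ell_{v_0}/v_0(z_1)>0.$$

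Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let

$$h:=T^{-1/(2\beta+1)},\qquad\varepsilon:=\gamma h^\beta,\qquad v_1(x):=v_0(x)+\varepsilon\chi\big((x-z_1)/h\big).$$

For a small constant $\gamma>0$ we have $\|v_1-v_0\|_\beta\le\omega$. By (11), the divergence is at most $CT\varepsilon^2h\le C$.

Lemma 1(ii) gives $|\varrho_{v_1}-\varrho_{v_0}|\le4\varepsilon h$. Put $d:=\ell_{v_1}-\ell_{v_0}$. By (4), for large $T$,

$$g_{v_1}(x)-g_0(x)=\begin{cases}a\varepsilon-d+O(\varepsilon h)&\text{if }|x-z_1|\le h,\\-d+O(\varepsilon h)&\text{if }|x-z_2|\le h.\end{cases}$$

At least one of $|a\varepsilon-d|$ and $|d|$ is $a\varepsilon/2$ or more. Within distance $h$ of the corresponding zero, $g_{v_1}-g_0$ therefore has constant sign and absolute value at least $a\varepsilon/3$.

That zero is simple and interior, and $\varepsilon=o(h)$. Its neighborhood thus contains an interval of length at least $\kappa\varepsilon$ on which $g_0$ has the sign opposite to $g_{v_1}-g_0$ and $a\varepsilon/12\le|g_0|\le a\varepsilon/6$. On this interval, $g_0g_{v_1}<0$ and both gap functions have absolute value at least $a\varepsilon/12$. By (13) and (14),

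$$\Delta_\pi(T,v_0)+\Delta_\pi(T,v_1)\ge\kappa T\varepsilon^2=\kappa\gamma^2\,T^{1/(2\beta+1)}.\qquad∎$$

Finally, we verify the claims following Theorem 4. Lemma 4 with $f(x)=\frac12\big(\frac{c^2}4-(x-\frac12)^2\big)$ gives an instance satisfying its hypotheses, for any $c$ and $w$. By Lemma 1 and (4), the map $v\mapsto g_v$ is continuous in $\|\cdot\|_\beta$. A small ball around this instance therefore lies in $\mathcal R(\eta)$ when $L$ is large and $\eta$ is small.
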